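# Isometric Online PCA without Extra Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online PCA each column $x_t$ of a matrix $X$ is mapped, on arrival and irrevocably, to a low dimensional vector $y_t$. At the end, a single isometry $\Phi$ should make the spectral error $\|X-\Phi Y\|^2$ small. Earlier algorithms use more coordinates than offline PCA, and their spectral guarantees depend on the top singular value of $X$. We show that neither is necessary. Given an error bound $\Delta$, a deterministic algorithm uses only the $k$ coordinates that offline PCA needs for that error, and incurs error $O(\Delta\log^2k)$. The factor $\log^2k$ is optimal, even for randomized algorithms. With $p$ spare coordinates the optimal factor is $\Theta(\log^2(k/(p+1)))$, for all $p$ up to about $k/\log k$. Given $k$ instead of $\Delta$, we embed into exactly $k$ dimensions with error $O(\sigma_{k+1}^2\log^2k)$, and show that a deterministic algorithm must lose a factor $\Omega(\log k)$. No bound depends on the length, dimension or conditioning of the stream.

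**Keywords:** Online algorithms, PCA, Isometric embedding, Interlacing, Triangular truncation

## 1. Introduction

Principal Component Analysis replaces the columns of $X\in\mathbb R^{d\times n}$ by the columns of a matrix $Y\in\mathbb R^{k\times n}$ that minimizes

$$\min_{\Phi^T\Phi=I}\|X-\Phi Y\|^2 .$$

Here $\|\cdot\|$ is the spectral norm. The optimum is $\sigma_{k+1}^2$, where $\sigma_1\ge\sigma_2\ge\dots$ are the singular values of $X$. Equivalently, the least dimension that permits error $\tau^2$ is

$$k_\tau(X)=\#\{i:\sigma_i(X)>\tau\}.$$

Three properties make this a useful preprocessing step. The dimension is as small as possible. The error is set by the noise, however strong the signal. Finally, $\Phi$ is an isometry, so lengths and angles in $Y$ are those of the denoised data. This paper asks whether all three survive when $y_t$ must be output before $x_{t+1}$ is seen.

### 1.1. Online PCA with Extra Dimensions

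Boutsidis et al. (2015) introduced the isometric online problem in the Frobenius norm. They obtained additive error $\varepsilon\|X\|_F^2$ with $k\cdot\mathrm{poly}(1/\varepsilon)$ coordinates. Bhaskara et al. (2019) and Braverman et al. (2020) obtained relative Frobenius error $1+\varepsilon$ with $O(k\varepsilon^{-2}\log^4(n\kappa))$ coordinates, where $\kappa$ is a condition number of the stream. Random projections achieve this error with $O(k/\varepsilon)$ coordinates but give up the isometry (Sarlós, 2006; Clarkson and Woodruff, 2009). Warmuth and Kuzmin (2008) and Woodruff and Zhou (2026) study different problems, in which the output is a changing subspace.

The closest work is that of Karnin and Liberty (2015). They observed that Frobenius guarantees can be vacuous for a signal in isotropic noise, and gave the first spectral bounds, in two settings.

- In the *fixed error* setting the algorithm receives a bound $\Delta$. Theirs uses $O(k/\varepsilon)$ coordinates when $\Delta\ge\sigma_{k+1}^2+\varepsilon\sigma_1^2$.
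- In the *adaptive error* setting the algorithm receives $k$. Theirs has error $\sigma_{k+1}^2+O(\varepsilon\sigma_1^2)$ with $O(k\log n/\varepsilon^2)$ coordinates.

Both results assume that individual columns are small. To bring the error near $\sigma_{k+1}^2$, both need a dimension that grows polynomially with $\sigma_1/\sigma_{k+1}$.

### 1.2. Our Contribution: Online PCA in the Offline Dimension

We determine the cost of using no extra dimension in the fixed error setting. With $k=k_{\sqrt\Delta}(X)$ coordinates, the best achievable error is

$$\Theta(\Delta\log^2 k).$$

The upper bound is deterministic and makes no assumption on the stream (Theorem 11). The lower bound holds for randomized algorithms and inputs fixed in advance (Theorem 14). Both extend to $k+p$ coordinates, and they match whenever $p+1\le k/\ln(2k)$.

In the adaptive error setting we embed into exactly $k$ dimensions with error $O(\sigma_{k+1}^2\log^2k)$. With $1.01k$ dimensions the factor falls to $O((\log\log k)^2)$ (Theorem 12). With exactly $k$ dimensions, every deterministic algorithm loses a factor $\Omega(\log k)$ (Theorem 15).

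The starting point is an explicit rule. It chooses $y_t$ so that the output so far has *exactly* the leading singular values of the input so far. To analyze it, we construct a differential equation on matrices that drives the small singular values to zero, travels a short distance, and commutes with taking prefixes of the stream.

The algorithms work in exact real arithmetic. The explicit rule needs two eigendecompositions per step and $O(d^2)$ memory, and loses a factor $\log^2d$. For the algorithms that replace $d$ by $k$ we make no claim about time or memory.

Several tools are classical. Describing a matrix by the spectra of its leading submatrices is the Gelfand–Tsetlin construction (Guillemin and Sternberg, 1983; Parlett and Strang, 2008). The logarithms come from triangular truncation (Kwapień and Pełczyński, 1970), whose effect on Cholesky factors is known (Edelman and Mascarenhas, 1995). Algorithm 2 builds on the idea, due to Boutsidis et al. and to Karnin and Liberty, of adding a direction once it carries enough residual energy.

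### 1.3. Distance up to Isometry

Write $X_{1:t}$ for the first $t$ columns of $X$. For matrices with equally many columns let

$$\operatorname{dist}(X,Y)=\min\|\Psi X-\Phi Y\|,$$

where $\Psi$ and $\Phi$ range over isometries into a common Euclidean space. We state all results for dist. By part (b) below, $\operatorname{dist}^2$ is within a factor 4 of the PCA error when the target dimension is at most $d$.

**Lemma 1** *(a) dist satisfies the triangle inequality and depends only on $X^TX$ and $Y^TY$. Also $|\sigma_i(X)-\sigma_i(Y)|\le\operatorname{dist}(X,Y)$.*

*(b) If $X$ has $d$ rows and $Y$ has $\ell\le d$ rows, some isometry $O\in\mathbb R^{d\times \ell}$ satisfies $\|X-OY\|\le2\operatorname{dist}(X,Y)$.*

**Proof** After padding with zero rows, two matrices with equal Gram matrices differ by an orthogonal map. In particular, so do any two isometries with the same domain. This gives the first two claims of (a). The third is Weyl's inequality.

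For (b), take $\Psi=\binom I0$ and $\Phi=\binom{\Phi_1}{\Phi_2}$, and let $\Phi_1=OP$ be a polar decomposition. Since $0\preceq P\preceq I$, we have $(I-P)^2\preceq I-P^2=\Phi_2^T\Phi_2$. Hence $\|X-OY\|\le\|X-\Phi_1Y\|+\|\Phi_2Y\|$, and each term is at most $\operatorname{dist}(X,Y)$. ■

An algorithm therefore only has to commit, at time $t$, to the Gram matrix of $Y_{1:t}$. Gram–Schmidt then produces vectors in the first $\operatorname{rank}(Y_{1:t})$ coordinates.

For a square matrix $Z$, let $\operatorname{low}(Z)$ be its strictly lower triangular part plus half its diagonal.

## 2. Fixed Error: A Conceptual Algorithm

Call a stream *regular* if no $x_t$ is orthogonal to an eigenvector of $A=X_{1:t-1}X_{1:t-1}^T$ with positive eigenvalue. We recall the standard facts on rank one updates (Bunch et al., 1978; Gu and Eisenstat, 1994).

Suppose $A$ has positive eigenvalues $\alpha_1>\dots>\alpha_r$ with unit eigenvectors $u_i$, and put $\alpha_{r+1}=0$. Let $\xi_i=u_i^Tx_t$ for $i\le r$, and let $\xi_{r+1}$ be the length of the remaining component of $x_t$. Let $\beta_1,\dots,\beta_{r+1}$ be the leading eigenvalues of $A+x_tx_t^T$, with $\beta_{r+1}=0$ if $r=d$. Taking residues in

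$$\prod_j\frac{z-\beta_j}{z-\alpha_j}=1-\sum_i\frac{\xi_i^2}{z-\alpha_i}$$

gives Löwner's formula

$$\xi_i^2=(\beta_i-\alpha_i)\prod_{j\ne i}\frac{\beta_j-\alpha_i}{\alpha_j-\alpha_i}. \tag{1}$$

The numbers $\xi_1,\dots,\xi_r$ are all nonzero exactly when

$$\beta_1>\alpha_1>\beta_2>\dots>\alpha_r>\beta_{r+1}\ge0. \tag{2}$$

Conversely, any list satisfying (2) is realized by defining $\xi$ through (1). By induction, a regular stream has simple positive eigenvalues at all times. Any stream can be made regular by arbitrarily small online perturbations, since each $x_t$ only has to avoid finitely many hyperplanes.

Under (2), the vector $(\beta_jI-A)^{-1}x_t$ is an eigenvector for $\beta_j>0$, and its inner product with $x_t$ is 1. We can therefore *orient every eigenvector to have positive inner product with the most recent column*.

---

**Algorithm 1** Online PCA by matching spectra

**input:** a regular stream $X$, and either $\Delta$ or $k$
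$k_0\leftarrow0$
**for** $x_t\in X$ **do**
  $k_t\leftarrow k_{\sqrt\Delta}(X_{1:t})$ or $\min\{k,\operatorname{rank}X_{1:t}\}$, respectively; $\ r\leftarrow k_{t-1}$
  $\alpha\leftarrow$ the top $r$ eigenvalues of $X_{1:t-1}X_{1:t-1}^T$
  $\beta\leftarrow$ the top $k_t$ eigenvalues of $X_{1:t}X_{1:t}^T$
  pad both lists with zeros to length $r+1$, and compute $\xi_i\ge0$ from (1)
  $u_i,\tilde u_i\leftarrow$ the oriented eigenvectors of $X_{1:t-1}X_{1:t-1}^T$ and $Y_{1:t-1}Y_{1:t-1}^T$
  **yield** $y_t=\sum_{i\le r}\operatorname{sign}(u_i^Tx_t)\,\xi_i\tilde u_i+\xi_{r+1}e_{r+1}$
**end for**

---

Since $k_t\in\{r,r+1\}$, the truncated lists satisfy (2). So $Y$ is regular, and the nonzero singular values of $Y_{1:t}$ are the top $k_t$ singular values of $X_{1:t}$. It remains to show that $Y$ is close to $X$.

**Lemma 2** *If $0\preceq Z\preceq I$ and $\operatorname{rank}Z\le d$, then $\|\operatorname{low}(Z)\|\le3+\log_2d$.*

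**Proof** Split the indices greedily into intervals whose diagonal blocks have trace at most 1. Two consecutive intervals have total trace above 1, so there are at most $2d$ intervals. Each diagonal block has Frobenius norm at most 1, and so does its truncation.

By repeated halving, the part below the diagonal blocks is a sum of at most $\lceil\log_22d\rceil$ matrices. Each consists of submatrices of $Z$ on disjoint rows and columns, so each has norm at most 1. ■

We now deform a matrix $X$ in an auxiliary time $\eta\ge0$. Fix $\tau>0$ and let $\lambda=\tau^2e^{-\eta/2}$. Write $G=X^TX$, let $G+\lambda I=LL^T$ be the Cholesky factorization, and put $Z=L^{-1}GL^{-T}$. The flow is

$$\dot X=-\lambda X\Big(J+\tfrac\lambda2(G+\lambda I)^{-2}\Big),\qquad J=L^{-T}\operatorname{low}(Z)L^{-1}. \tag{3}$$

**Lemma 3** *The solution of (3) converges to a limit $X(\infty)$ with $\|X(\infty)-X(0)\|\le4\tau(4+\log_2d)$. For every $t$, each eigenvalue $a$ of $X_{1:t}X_{1:t}^T$ evolves by*

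$$\dot a=-\lambda a/(a+\lambda). \tag{4}$$

*An eigenvalue starting at $a$ tends to $\phi(a)$, where $\phi(a)=0$ for $a\le\tau^2$ and $\phi(a)=(a-\tau^2)^2/a$ otherwise.*

**Proof** We have $\|XL^{-T}\|\le1$ and $\|L^{-1}\|\le\lambda^{-1/2}$. Lemma 2 gives $\|\dot X\|\le\sqrt\lambda\,(4+\log_2d)$. As $\int_0^\infty\sqrt\lambda\,d\eta=4\tau$, the first claim follows.

Next, $J+J^T=G(G+\lambda I)^{-2}$. For $A=XX^T$ this yields

$$\dot A=-\lambda X(G+\lambda I)^{-1}X^T=-\lambda A(A+\lambda I)^{-1},$$

which is (4) for $t=n$. The same identity yields

$$\dot G=-\lambda(K+K^T),\qquad K=(G+\lambda I)J=L\operatorname{low}(Z)L^{-1}.$$

The three factors of $K$ are lower triangular. Their leading $t\times t$ blocks are computed from the leading block of $G$ by the same formulas. So the Gram matrix of $X_{1:t}$ obeys the equation it would obey if the stream ended at time $t$. Uniqueness of solutions gives (4) for every $t$.

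Both $a=0$ and $a=\lambda$ solve (4), so solutions starting in $[0,\tau^2]$ tend to zero. For $a>\lambda$, differentiation shows that $(a-\lambda)^2/a$ is constant. Letting $\lambda\to0$ gives the stated limit. ■

**Lemma 4** *For a regular stream, the Gram matrix of $X(\infty)$ is determined by the eigenvalues above $\tau^2$ of all prefixes, together with the signs of those $u_i^Tx_t$ for which $\alpha_i>\tau^2$.*

**Proof** Equation (4) fixes zero and preserves strict inequalities. By (2), the stream stays regular for all finite $\eta$. The oriented eigenvectors then vary continuously, so no $\xi_i=u_i^Tx_t$ changes sign.

Let $c_j^{(t)}=X_{1:t}^Tu$, where $u$ is the $j$th oriented eigenvector at time $t$. The Gram matrix of $X_{1:t}$ is $\sum_jc_j^{(t)}c_j^{(t)T}$. By the formula for the eigenvectors, $c_j^{(t)}$ is the positive multiple of

$$\Big(\sum_{i\le r}\frac{\xi_i\,c_i^{(t-1)}}{\beta_j-\alpha_i},\ 1\Big) \tag{5}$$

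whose squared length is $\beta_j$. We show by induction on $t$ that its limit is determined by the stated data. In what follows, $\alpha_i$ and $\beta_j$ denote initial values.

If $\beta_j\le\tau^2$, the limit is zero. Otherwise the denominators in (5) tend to $\phi(\beta_j)-\phi(\alpha_i)$. These are nonzero, because $\phi$ is positive and strictly increasing above $\tau^2$. Terms with $\alpha_i\le\tau^2$ vanish in the limit, since $c_i^{(t-1)}\to0$ and $\xi_i$ is bounded.

For $\alpha_i>\tau^2$, the limit of $\xi_i^2$ is (1) with $\phi$ applied to every eigenvalue. Factors with $\phi(\alpha_j)=\phi(\beta_j)=0$ equal 1, so this limit depends only on the eigenvalues above $\tau^2$. The sign of $\xi_i$ is given, and the limit of $c_i^{(t-1)}$ is determined by induction. ■

**Theorem 5** *On a regular stream in $\mathbb R^d$, Algorithm 1 satisfies the following.*

1. *Given $\Delta$, it uses $k_{\sqrt\Delta}(X)$ coordinates and $\operatorname{dist}(X,Y)\le8(4+\log_2d)\sqrt\Delta$.*
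2. *Given $k$, it uses at most $k$ coordinates and $\operatorname{dist}(X,Y)\le8(4+\log_2d)\,\sigma_{k+1}$.*

**Proof** Take $\tau=\sqrt\Delta$ in the first case and any $\tau>\sigma_{k+1}$ in the second. The streams $X$ and $Y$ share the data of Lemma 4, so $\operatorname{dist}(X(\infty),Y(\infty))=0$. Apply Lemma 3 to both and use the triangle inequality. ■

## 3. Fixed Error: A Dimension Independent Algorithm

We first modify the flow so that it benefits from spare coordinates. We then reduce the input dimension to $O(k\log k)$, at the cost of a constant factor in the error.

### 3.1. Spare Coordinates

Let $\|\cdot\|_q$ be the Schatten norm. We use the theorem of Macaev and of Gohberg and Krein (1970), see also Davies (1988): there is an absolute constant $C_0\ge1$ with $\|\operatorname{low}(Z)\|_q\le C_0q\|Z\|_q$ for all $Z$ and all $2\le q<\infty$.

**Lemma 6** *Given $\tau>0$ and an integer $p\ge0$, a deterministic online algorithm maps any stream in $\mathbb R^d$ to $k_\tau(X)+p$ coordinates, with $\operatorname{dist}(X,Y)=O\big(\tau\ln(2+\frac d{p+1})\big)$.*

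**Proof** With $L$ and $Z$ as before, put $W_\lambda=\sqrt\lambda L^{-1}$. Then

$$W_\lambda^TW_\lambda=\lambda(G+\lambda I)^{-1},\qquad\|XW_\lambda^T\|\le\sqrt\lambda,\qquad GW_\lambda^T=\lambda(W_\lambda^{-1}-W_\lambda^T).$$

Differentiating $LL^T=G+\lambda I$ in $\lambda$ gives $\lambda L^{-1}\partial_\lambda L=\operatorname{low}(I-Z)$, and hence

$$\lambda\,\partial_\lambda W_\lambda=\operatorname{low}(Z)W_\lambda. \tag{6}$$

Let the parameters depend on $\eta$ as follows:

$$q=2+\eta+\ln\Big(1+\frac d{p+1}\Big),\qquad\epsilon=\frac1{8eC_0q},\qquad\lambda=\tau^2e^{1-\eta/2}.$$

Write $W=W_\lambda$ and $V=W_{(1-\epsilon)\lambda}$. Since $\|Z\|_q\le d^{1/q}$, integrating (6) gives $\|V-W\|_q\le d^{1/q}/(4e)$. Consider the flow

$$\dot X=-\epsilon^{-1}X\big(V^TW-(1-\epsilon)W^TV\big).$$

Its speed is at most $2\sqrt\lambda/\epsilon$. It therefore converges, and its length is within the claimed bound.

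*The limit can be output online.* We have

$$X^T\dot X=-\frac{(1-\epsilon)\lambda}\epsilon\Big[(V^{-1}W-W^{-1}V)-(V^TW-W^TV)\Big].$$

The second term is skew symmetric and drops out of $\dot G$. The first consists of products of lower triangular matrices. As in Lemma 3, the evolution of $G$ commutes with taking leading blocks. The algorithm commits at time $t$ to the limiting Gram matrix of $X_{1:t}$.

*The limit has small rank.* The solution is analytic in $\eta$. By Rellich's theorem, $G$ has analytic eigenvalues $a_i$ and orthonormal eigenvectors $v_i$. They satisfy $\dot a_i=-2a_i\langle Vv_i,Wv_i\rangle$, so zero eigenvalues stay zero. While $0<a_i\le\lambda$ we have $\frac12\le\|Wv_i\|^2\le1$, and therefore

$$\frac d{d\eta}\ln\frac{a_i}\lambda\le2\|(V-W)v_i\|-\frac12\le\big(4\|(V-W)v_i\|\big)^q.$$

Since $q\ge2$, the sum of the right side over all $i$ is at most $\|4(V-W)\|_q^q\le de^{-q}$. The integral of this over $\eta$ is less than $p+1$.

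An eigenvalue that starts in $(0,\tau^2]$ must gain at least 1 in $\ln(a_i/\lambda)$ to reach $\lambda$. So at most $p$ of them ever do, and the others tend to zero. ■

### 3.2. Reducing the Input Dimension

In this subsection we are given $K\ge1$ and promised that $\sigma_{K+1}(X)\le1$. Put

$$s=100K^3,\qquad m=\lfloor2K\log_2(1+s^2)\rfloor .$$

We first represent the stream, up to constant error, as the graph of an almost flat linear map over $m$ coordinates. We then follow that graph with a slowly moving frame.

Algorithm 2 keeps an isometry $U$ and a coefficient matrix $F$ with columns $f_t$. Appending a column to $U$ appends a zero row to $F$. Define $Q=I-UU^T$, $R=X-UF$, and the ridge regression quantities

$$T=RF^T(FF^T+s^2I)^{-1},$$

$$E=(R-TF)(R-TF)^T+s^2TT^T=R(I+s^{-2}F^TF)^{-1}R^T .$$

We write $T_t$ and $E_t$ when they are computed from the first $t$ columns.

---

**Algorithm 2** Reduction to an almost flat graph

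**input:** $X$, $K$
$U,F\leftarrow$ empty matrices
**for** $x_t\in X$ **do**
  $f_t\leftarrow(I+U^TT_{t-1})^{-1}U^Tx_t$
  **while** $\|QE_tQ\|>25$
    append the top eigenvector of $QE_tQ$ to $U$, and recompute $f_t$
  **while** $E_t$ has an eigenvector $h$ with eigenvalue above 50 and $Qh\ne0$
    append $Qh/\|Qh\|$ to $U$
  $\Lambda\leftarrow$ the upper triangular Cholesky factor, $\Lambda^T\Lambda=I+U^TT_t+T_t^TU$
  **yield** $b_t=\Lambda f_t$ and $r_t=x_t-Uf_t$
**end for**

---

**Lemma 7** *Algorithm 2 appends at most $m$ columns. Let $B$ have columns $b_t$, padded to $m$ rows. Then $\operatorname{dist}\big(X,\binom BR\big)\le18$. At each time $t$ the algorithm knows a matrix $S_t$ with*

$$\|S_t\|\le10/s,\qquad\|R_{1:t}-S_tB_{1:t}\|\le9. \tag{7}$$

**Proof** Let $g=r_t-T_{t-1}f_t$. The choice of $f_t$ makes $U^Tg=0$. By the recursive least squares formulas, the columns of $T_t-T_{t-1}$ are multiples of $g$, and $E_t-E_{t-1}$ is a nonnegative multiple of $gg^T$.

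Thus $U^TT$ changes only when a column is appended to $U$. It then gains a row and a zero column. It is strictly lower triangular, so $f_t$ is well defined. For the same reason, $Eu$ never changes once $u$ lies in the span of $U$.

*The norm of $E$.* Let $\mathcal H_t$ be spanned by the eigenvectors of $E_t$ with eigenvalue above 50. The second loop puts $\mathcal H_t$ in the span of $U$. So these spaces increase with $t$, and their eigenvalues are frozen. After the first loop $\|E_t-E_{t-1}\|\le25$. By induction $\|E_t\|\le75$, whence $\|R-TF\|\le9$ and $\|T\|\le9/s$.

*The second loop.* Suppose $U$ has $\ell$ columns at the end of a step. Each was in the range of $Q$ when it was appended. At that moment the last finalized $E$ satisfied $\|QEQ\|\le25$. Hence

$$50\dim\mathcal H_t\le\operatorname{tr}(U^TE_tU)\le25\ell .$$

The second loop has appended at most $\dim\mathcal H_t\le\ell/2$ columns.

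*The first loop.* Let $V$ be an isometry with at most $K$ columns and $\|(I-VV^T)X\|\le1$. The matrix $\Theta=V^TQV+s^{-2}I$ only decreases. Suppose the first loop appends an eigenvector $u$ with eigenvalue $\theta^2>25$. The last expression for $E$ supplies a vector $v$ with

$$\|v\|^2+s^{-2}\|Fv\|^2=1,\qquad QX_{1:t}v=\theta u,\qquad\|U^TRv\|^2\le\|U^TE_{t-1}U\|\le75 .$$

Put $w=V^TX_{1:t}v$. Then $\|w\|\le s+9+\theta$ and $\|X_{1:t}v-Vw\|\le1$. Before $u$ is appended, $w^T\Theta w\ge(\theta-1)^2$. Afterwards

$$w^T\Theta w\le1+(1.09+\theta/100)^2\le(\theta-1)^2/2 .$$

So $\det\Theta$ at least halves. This can happen at most $K\log_2(1+s^2)$ times, which proves $\ell\le m$.

*The output.* We have $\Lambda^T\Lambda\succeq0.82I$. This matrix changes only by gaining rows and columns, so $B_{1:t}=\Lambda F$ at every time. The matrix $(U+T)F$ is within 9 of $X$. It has the same Gram matrix as $\binom{\Lambda F}{TF}$, which is within 9 of $\binom BR$. Finally, take $S_t=T_t\Lambda^{-1}$, padded with zero columns. ■

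The matrices $S_t$ may move a great deal in total. We slow them down by refreshing each scale of $B$ on its own schedule.

**Lemma 8** *Under (7), one can compute online matrices $\bar S_0=0,\bar S_1,\dots,\bar S_n$ such that, with $\bar S_{n+1}=S_n$,*

$$\|R_{1:t}-\bar S_tB_{1:t}\|=O(m)\quad(t\le n),\qquad\sum_{t=1}^{n+1}\|\bar S_t-\bar S_{t-1}\|=O(m/s).$$

**Proof** Put $S_0=0$, $N_t=s^2I+B_{1:t}B_{1:t}^T$ and $H_{-1}(t)=I$. For $j\ge0$ let

$$H_j(t)=I+4^js^2N_t^{-1},\qquad\Pi_j(t)=H_{j-1}(t)^{-1}-H_j(t)^{-1}.$$

Then $\sum_j\Pi_j(t)=I$. Each $H_j(t)$ decreases in $t$, and $0\le\ln\det H_j(t)\le2m(j+1)$. Let $t_j\le t$ be the first time at which $\lfloor\ln\det H_j\rfloor$ took the value it has at time $t$. Define

$$\bar S_t=\sum_{j\ge0}S_{t_j}\Pi_j(t).$$

With $D_j(t)=S_{t_j}-S_n$ we have $\bar S_t-S_n=\sum_jD_j(t)\Pi_j(t)$. By (7), $\|D_j(t)N_{t_j}^{1/2}\|^2\le20^2+18^2$. Moreover $H_j(t_j)\succeq H_j(t)$, and their determinants differ by a factor of at most $e$. So $H_j(t_j)\preceq eH_j(t)$, and

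$$\|D_j(t)H_j(t)^{-1/2}\|\le45\cdot2^{-j}/s. \tag{8}$$

On an eigenvector of $N_t$ with eigenvalue $4^js^2x$, the matrix $H_j$ acts as $(1+x)/x$. The matrix $\Pi_j$ acts as a number in $[0,3x/(1+x)^2]$, where for $j=0$ we use $x\ge1$. Thus

$$\|(\bar S_t-S_n)N_t^{1/2}\|\le45\sum_j\max_x\frac{3x}{(1+x)^{3/2}}=O(m).$$

The maximum is over the $m$ eigenvalues, and each eigenvalue contributes $O(1)$ to the sum over $j$. With (7) this proves the first claim. It also gives $\|\bar S_n-S_n\|=O(m/s)$.

For $t\le n$, write $\bar S_t-\bar S_{t-1}$ as the sum over $j$ of

$$\big(D_j(t)-D_j(t-1)\big)\Pi_j(t-1)+D_j(t)\big(\Pi_j(t)-\Pi_j(t-1)\big).$$

The first term is nonzero at most $2m(j+1)$ times. Its norm is $O(2^{-j}/s)$, by (8), the monotonicity of $H_j$, and $\|H_j^{1/2}\Pi_j\|\le3$.

For the second term take $i\in\{j-1,j\}$ with $i\ge0$, and write $H=H_i(t)\preceq H'=H_i(t-1)$. Then

$$H^{-1}-H'^{-1}=H^{-1/2}\big(I-H^{1/2}H'^{-1}H^{1/2}\big)H^{-1/2}.$$

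The middle factor has norm at most $\ln\det H'-\ln\det H$, which telescopes in $t$. Since $H_j(t)\preceq4H$ and $H\succeq I$, inequality (8) bounds the total over $t$ by $O(m(j+1)2^{-j}/s)$. Summing over $j$ finishes the proof. ■

**Lemma 9** *Given $K$, a deterministic online algorithm maps any stream with $\sigma_{K+1}(X)\le1$ to $O(K\ln2K)$ coordinates, with $\operatorname{dist}(X,Y)\le C_1$ for an absolute constant $C_1$.*

**Proof** Let $X'=\binom BR$, and let $P_t$ project onto the graph $\{\binom b{\bar S_tb}:b\in\mathbb R^m\}$. Then $\|P_t-P_{t-1}\|\le\|\bar S_t-\bar S_{t-1}\|$ and $\|(I-P_t)X'_{1:t}\|=O(m)$.

Start from $\Phi_0=\binom I0$. Using the polar decomposition, choose an orthonormal basis $\Phi_t$ of the $t$th graph with $C_t=\Phi_t^T\Phi_{t-1}$ symmetric and positive semidefinite. Output $y_t=\Phi_t^Tx'_t$. The frame $\Phi_{n+1}$ is used only in the analysis. Direct expansion gives

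$$(I+C_t)(\Phi_t-\Phi_{t-1})^T=\Phi_t^T(I-P_{t-1})-\Phi_{t-1}^T(I-P_t).$$

Both $\Phi_t^T(I-P_{t-1})$ and $\Phi_{t-1}^T(I-P_t)$ have norm at most $\|P_t-P_{t-1}\|$. Therefore

$$\|(\Phi_t-\Phi_{t-1})^TX'_{1:t-1}\|=O(m)\,\|P_t-P_{t-1}\| .$$

Padded with zero columns, the matrices on the left sum over $t\le n+1$ to $\Phi_{n+1}^TX'-Y$. By Lemma 8 this sum has norm $O(m^2/s)=O(1)$. Also $\|(I-P_{n+1})X'\|\le9$ by (7). So $\|X'-\Phi_{n+1}Y\|=O(1)$, and Lemma 7 completes the proof. ■

### 3.3. Removing the Promise

Scale Lemma 9 by $\tau$, and feed its output to Lemma 6 with threshold $(C_1+1)\tau$. Call the result $\mathcal A(\tau,K,p)$. By Lemma 1(a), as long as $k_\tau(X)\le K$, it uses at most $k_\tau(X)+p$ coordinates and satisfies

$$\operatorname{dist}(X,Y)\le C\tau f_p(K),\qquad f_p(K)=\ln\Big(2+\frac{K\ln2K}{p+1}\Big), \tag{9}$$

for an absolute constant $C$. When the promise fails we switch to a new copy.

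**Lemma 10** *Suppose online algorithms $\mathcal A_1,\mathcal A_2,\dots$ are assigned to consecutive phases of the stream. Suppose that on every prefix up to the end of phase $j$, algorithm $\mathcal A_j$ achieves distance at most $e_j$, where $e_j\ge4e_{j-1}$. Suppose also that on those prefixes it uses at most $\ell_t$ coordinates at time $t$, where $\ell_t$ is nondecreasing. Then a single online algorithm uses at most $\ell_t$ coordinates and achieves distance at most $6e_j$ throughout phase $j$.*

**Proof** Let phase $j$ begin at time $t$. Run $\mathcal A_j$ from the start of the stream, and call its output $Y'$. By induction $\operatorname{dist}(Y_{1:t-1},Y'_{1:t-1})\le6e_{j-1}+e_j$. Lemma 1(b) gives an orthogonal map $O$ of the first $\ell_{t-1}$ coordinates with

$$\|Y_{1:t-1}-OY'_{1:t-1}\|\le12e_{j-1}+2e_j\le5e_j .$$

Extend $O$ by the identity, and output the columns of $OY'$ during the phase. Then $\|Y-OY'\|\le5e_j$, so $\operatorname{dist}(X,Y)\le6e_j$. ■

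**Theorem 11** *There is a deterministic online algorithm that receives $\Delta>0$ and an integer $p\ge0$, and has the following guarantees on every stream. Let $k=k_{\sqrt\Delta}(X)$.*

1. *The target dimension is at most $k+p$.*
2. *The error satisfies $\operatorname{dist}(X,Y)^2=O\big(\Delta\,f_p(\max\{k,1\})^2\big)$.*

*In particular, the error is $O(\Delta\ln^2(k+2))$ for $p=0$. It is $O\big(\Delta\ln^2(2+\frac k{p+1})\big)$ whenever $p+1\le k/\ln2k$.*

**Proof** Let $K_1=1$, and let $K_{j+1}$ be the least integer with $f_p(K_{j+1})\ge4f_p(K_j)$. Phase $j$ uses $\mathcal A(\sqrt\Delta,K_j,p)$ and lasts while $k_{\sqrt\Delta}(X_{1:t})\le K_j$. Since $f_p(K+1)=O(f_p(K))$, the last phase has $f_p(K_j)=O(f_p(\max\{k,1\}))$. Apply (9) and Lemma 10. ■

## 4. Adaptive Error: Exactly k Dimensions

Now $k$ is known and the noise level is not. As in Karnin and Liberty (2015), we raise a guess for it geometrically. By Lemma 10, these restarts consume no coordinates.

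**Theorem 12** *Given $k\ge1$ and $p\ge0$, a deterministic online algorithm maps every stream into $\mathbb R^{k+p}$ with $\operatorname{dist}(X,Y)=O(f_p(k)\,\sigma_{k+1})$. In particular, for $p=0$ and $k\le d$ there is an isometry $\Phi\in\mathbb R^{d\times k}$ with*

$$\|X-\Phi Y\|^2=O\big(\sigma_{k+1}^2\ln^2(k+1)\big).$$

**Proof** Start with $\tau=0$ and embed exactly, by Gram–Schmidt. Whenever $\sigma_{k+1}(X_{1:t})>\tau$, set $\tau=4\sigma_{k+1}(X_{1:t})$ and begin a phase of $\mathcal A(\tau,k,p)$ before outputting $y_t$. The bound (9) grows by a factor of at least 4 per phase, and $\tau\le4\sigma_{k+1}(X)$ throughout. Apply Lemma 10 and then Lemma 1(b). ■

## 5. Lower Bounds

Both constructions first make the algorithm commit to a block of columns. They then present very long columns that force the isometry.

In this section $m=2^h$, and matrices are divided into $m\times m$ blocks $A_{ij}$ of size $q\times q$. The $i$th *corner* of $A$ consists of block rows $1,\dots,i$ and block columns $i+1,\dots,m$. We use Hilbert's inequalities: the matrices $[1/(i+j-1)]$ and $[1/(j-i)]_{i\ne j}$ have norm at most $\pi$.

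**Lemma 13** *For weights $|a_i|,|b_j|\le1$ let $\psi(A)=\frac1{mq}\sum_{i<j}a_ib_j\operatorname{tr}A_{ij}$. Then $|\psi(A)|\le h\|A\|/2$. If every corner has nuclear norm at most $\nu$, then also $|\psi(A)|\le h\nu/(2q)$.*

**Proof** Repeated halving partitions $\{i<j\}$ into squares whose side lengths sum to $hm/2$. Each square lies in a corner. A square of side $r$ contributes at most $r\min\{q\|A\|,\nu\}$ to the sum. ■

**Theorem 14** *There is a constant $c>0$ with the following property. Consider an online algorithm, possibly randomized, that never uses more than $k_{\sqrt\Delta}(X)+p$ coordinates on any stream $X$. For every $k\ge(p+1)/c$ there is a fixed stream in $\mathbb R^k$ on which*

$$\mathbb E\operatorname{dist}(X,Y)\ge c\sqrt\Delta\,\ln\frac k{p+1}.$$

**Proof** Take $\Delta=1$ and $q=h(p+1)$, with $h$ maximal subject to $2mq\le k$. Then $\ln m=\Omega(\ln\frac k{p+1})$. Draw independent uniform signs $\epsilon_1,\dots,\epsilon_m$. Let $H_{ij}=\frac{\epsilon_i}{\pi(j-i)}I_q$ for $i<j$, and $H_{ij}=0$ otherwise. Every corner of $H$ has norm at most 1.

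For large $s$, define in $\mathbb R^{mq}\oplus\mathbb R^{mq}$

$$X_0=s\binom I0,\qquad X_1=s^2\binom0I,\qquad X_2=s^2\binom I{H^T/s}.$$

The stream begins with $X_0$. In round $i=1,\dots,m$ it presents block column $i$ of $X_1$ and then block column $i$ of $X_2$. The sign $\epsilon_i$ first appears in the second half of round $i$. Let $Y_0,Y_1,Y_2$ be the corresponding outputs, and let $\gamma=\operatorname{dist}(X,Y)$.

We may assume $\mathbb E\gamma\le\ln m$, and fix the algorithm's coins without increasing $\mathbb E\gamma$. Then $\gamma\le2^m\ln m$ for all signs. All $o(1)$ terms below are therefore uniform as $s\to\infty$.

Take an optimal isometry $\Phi$ into a space containing $\mathbb R^{2mq}$. Let $\Gamma$ be the component of $\Phi Y_0$ in the second summand. Then $\|\Gamma\|\le\gamma$, and

$$\Omega:=Y_0^TY_1/s^2=\Gamma^T+o(1).$$

*The dimension bound forces the corners.* Stop after round $i$. Add the transposed $i$th corner of $H$, in its place, to the lower half of $X_0$. This change has norm at most 1. After it, every column seen so far lies in the span of $X_0$ and the first $i$ block columns of $X_1$. So the outputs so far have rank at most $(m+i)q+p$.

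Form the matrix whose columns are those of $\Phi Y_0/s$, the first $i$ block columns of $\Phi Y_1/s^2$, and the first $i$ block columns of $\Phi(Y_2/s-Y_0)$. Keep its rows in $\mathbb R^{2mq}$. Split after $(m+i)q$ rows and columns, it has the form

$$\begin{pmatrix}I+o(1)&O(1)\\o(1)&M^T+o(1)\end{pmatrix},$$

where $M$ is the $i$th corner of $H-\Gamma^T$. Its Schur complement $M^T+o(1)$ has rank at most $p$. Hence every corner of $\Omega-H$ has nuclear norm at most $p(\gamma+1)+o(1)$.

*The other entries are chosen too early.* We have

$$\frac1{mq}\sum_{i,j}\epsilon_i\operatorname{tr}\Omega_{ij}\le\|\Omega\|\le\gamma+o(1).$$

For $j\le i$, the block $\Omega_{ij}$ is fixed before $\epsilon_i$ appears, so these terms have mean zero. The remaining terms form $\psi(\Omega)$ with $a_i=\epsilon_i$ and $b_j=1$. Now

$$\psi(H)=\frac1{\pi m}\sum_{r=1}^{m-1}\frac{m-r}r\ge\frac{\ln m-1}\pi .$$

Lemma 13 gives $|\psi(\Omega-H)|\le(\gamma+1)/2+o(1)$. Altogether

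$$\tfrac32\,\mathbb E\gamma\ge\frac{\ln m-1}\pi-\frac12-o(1).$$

This bounds the original algorithm's average over coins and signs. So some fixed choice of signs gives the required stream. ■

The stream in Theorem 14 has $k_{\sqrt\Delta}(X)\le k$, so the bound matches Theorem 11 when $p+1\le k/\ln2k$. It also shows that $(1+o(1))k$ coordinates never permit a constant factor in this setting.

The argument does not apply when $k$ is given, because the algorithm may then use all $k$ coordinates from the start. That setting needs a second construction.

**Theorem 15** *For all sufficiently large $k$ and every deterministic online algorithm with outputs in $\mathbb R^k$, there is a stream in $\mathbb R^{2k}$ with $\sigma_{k+1}\le1$ and $\operatorname{dist}(X,Y)^2=\Omega(\log k)$.*

**Proof** Take $q=h$, with $h$ maximal subject to $mq\le k$. Put $s=\sqrt h$ and $\epsilon=1/300$, and assume $1/s\le\epsilon$. Blocks refer to the leading $mq\times mq$ part of a $k\times k$ matrix.

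Let $H_{ij}=H_{ji}=\frac1{\pi(j-i)}I_q$ for odd $i$ and even $j$, and let $H$ vanish elsewhere. Then $\|H\|\le1$. So there is a $k\times k$ matrix $C$, with columns $c_t$, such that $C^TC=(I+H)/2$ and $\|C\|\le1$.

First present $\binom{sI}0$, and let $Y_0$ be the output. Rotate the output space so that $Y_0$ is symmetric and positive semidefinite. Then present $M\binom{v_t}{c_t/s}$ for $t=1,\dots,k$, where $M$ is large. The vectors $v_t$ are orthonormal. For $t\ge2$, choose $v_t$ so that the previous output lies in $\operatorname{span}(v_1,\dots,v_t)$.

Let $V=[v_1,\dots,v_k]$, and let $Y_1$ hold these $k$ outputs. Adding $\binom0{CV^T}$ to the first $k$ columns makes the stream have rank $k$. So $\sigma_{k+1}\le1$.

By construction, $F=V^TY_1/M$ vanishes below its first subdiagonal. Suppose $\operatorname{dist}(X,Y)\le\epsilon s$, with optimal isometry $\Phi$. Lemma 1(a) gives $\|Y_0-sI\|\le\epsilon s$, and hence $\|\Phi-\binom I0\|\le2\epsilon$. As $M\to\infty$ we have $\Phi VF=\binom V{C/s}+o(1)$. Therefore

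$$\|F-I\|\le4\epsilon,\qquad N:=F^TF-I=C^TC/h+o(1).$$

Put $R=F^{-T}-I$, so that $\|R\|\le5\epsilon$. The identity $F=F^{-T}(I+N)$ reads

$$N=(F-I)-R-RN .$$

Apply $\psi$, with $a$ the indicator of the odd indices and $b$ that of the even ones.

- The blocks of $F$ below the diagonal have zero trace, since $q\ge2$. So the sum in $\psi(F-I)$ may be extended to all $i,j$, and $|\psi(F-I)|\le\|F-I\|/2\le2\epsilon$.
- $F$ maps $\operatorname{span}(e_1,\dots,e_{t-1})$ into $\operatorname{span}(e_1,\dots,e_t)$. So $F^{-1}$ maps a hyperplane of the latter space back into that space, and every corner of $R$ has rank at most 1. Lemma 13 gives $|\psi(R)|\le5\epsilon/2$.
- Lemma 13 also gives $|\psi(RN)|\le5\epsilon/2+o(1)$.

Thus $\psi(N)\le7\epsilon+o(1)$. On the other hand,

$$\psi(N)+o(1)=\frac1{2\pi hm}\sum_{r=0}^{m/2-1}\frac{m/2-r}{2r+1}\ge\frac{\ln m-1}{8\pi h}.$$

As $h$ grows, the right side tends to $\ln2/(8\pi)>7\epsilon$, a contradiction. So $\operatorname{dist}(X,Y)>\epsilon\sqrt h$ for large $M$. ■

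**Possible improvements:** Three questions remain. In the adaptive error setting, the optimal deterministic factor for the squared error lies between $\log k$ and $\log^2k$, and we do not know which is right. With $\Theta(k)$ spare coordinates we obtain $O((\log\log k)^2)$, and reducing the dimension in Lemma 9 to $O(K)$ would make this a constant. Finally, it would be useful to attain Theorem 11 with the time and memory of Algorithm 1.
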